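\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rad}[2]{\lVert #1\rVert_{#2,\mathrm{Rad}}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Dimension-free Riesz estimates on the Hamming cube:\\ Banach lattices and their quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dimension-free lower Riesz estimate
\[
\|\Delta^{1/2}f\|_{L^p(X)}\lesssim
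\Big(\E_\delta\Big\|\sum_{j=1}^n\delta_jD_jf\Big\|_{L^p(X)}^p\Big)^{1/p},
\qquad 1<p<\infty,
\]
for functions on $\{-1,1\}^n$ with values in a real Banach space $X$. We prove that a Banach lattice satisfies it if and only if it is UMD. For an arbitrary $X$, it holds in all quotients of $\ell_p(X)$ if and only if the Riesz vector has a dimension-free bound on $L^{p'}(X^*)$. Whenever $X$ is not of cotype $2$, some quotient of $\ell_2(X)$ fails the estimate for every $p$, and embeds into no Banach lattice of finite cotype. In particular the UMD property, which suffices in Gauss space, does not suffice on the cube. For $2<q<\infty$ we exhibit a quotient of $\ell_q$ with the same two properties, in which the best constant has the exact order $n^{(q-2)/(4q-4)}$ when $p\le q$.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

In Gauss space, Meyer's equivalence between the $L^p$ norms of the gradient and of the square root of the number operator extends to functions with values in any UMD space, with constants independent of the dimension. This is a theorem of Pisier \cite{Pi88}. On the Hamming cube the scalar theory is due to Lust-Piquard \cite{LP98,LP04}; see also Ben Efraim--Lust-Piquard \cite{BELP08} and Junge--Mei--Parcet \cite{JMP18}. The upper estimate $\|\nabla f\|_p\lesssim\|\Delta^{1/2}f\|_p$ holds for $2\le p<\infty$ and, by an example of Lamberton, fails for $p<2$. The lower estimate $\|\Delta^{1/2}f\|_p\lesssim\|\nabla f\|_p$ holds for all $1<p<\infty$.

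The original proofs pass through Schatten classes, and they say little about general target spaces. Naor \cite{Na16} raised the problem of describing the Banach spaces in which the upper estimate holds. Ivanisvili--Volberg \cite{IV21} studied both estimates, building on Hyt\"onen--Naor \cite{HN13} and Ivanisvili--van Handel--Volberg \cite{IVHV20}. They observed that Lamberton's example rules out the upper estimate in the UMD spaces $L^s$, $1<s<2$. For the lower estimate they found no obstruction. They proved it for $L^q$-valued functions with $2\le q\le p$. For spaces of cotype $q$ they proved it with $\Delta^{1/2}$ replaced by $\Delta^a$, $a<1/\max(p,q)$. They conjectured that finite cotype always suffices for the exponent $1/2$, and left the remaining exponents $a<1/2$ open as well \cite[Remark 6.2 and Section 7.3]{IV21}.

Domelevo--Ivanisvili--Petermichl--Volberg \cite{DIPV26} recently found a commutative proof of the scalar upper estimate, based on symmetrization along edges and a two-point inequality. Their constants were improved by D'Emilio \cite{DE26}. The scalar endpoint estimate for $p<2$ was obtained by Xu--Zhang \cite{XZ26} and Jiao--Luo--Zanin--Zhou \cite{JLZZ26}. With a commutative method at hand, one may hope that the lower half of Pisier's theorem survives on the cube.

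This paper shows that it does for Banach lattices, and that it does not in general. In a lattice an edge symmetrization can be performed separately at each point of the underlying measure space. This operation is nonlinear, so the resulting estimate need not pass to quotients. We prove that it passes to all quotients of $\ell_p(X)$ exactly when the upper estimate holds for the dual of $X$. Lamberton's obstruction therefore reappears in the lower estimate.

\subsection{Vector-valued Riesz estimates on the Hamming cube}

All Banach spaces are real. We refer to \cite{HNVW} for UMD, type, cotype and $K$-convexity. Let $\Omega_n=\{-1,1\}^n$ carry the uniform probability measure, and let $x^{(j)}$ be $x$ with its $j$-th sign changed. For $f:\Omega_n\to X$ put
\[
D_jf(x)=\frac{f(x)-f(x^{(j)})}{2},\qquad
\Delta=\sum_{j=1}^nD_j,\qquad H_t=e^{-t\Delta},\qquad R_j=D_j\Delta^{-1/2}.
\]
The operator $\phi(\Delta)$ multiplies the Walsh character $w_S=\prod_{j\in S}x_j$ by $\phi(|S|)$. Negative powers of $\Delta$ are set to zero on constants. We write $\|f\|_p$ for the norm in $L^p(\Omega_n;X)$, and $p'$ for the conjugate exponent.

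A \emph{field} is an $n$-tuple $\vec f=(f_1,\dots,f_n)$ of such functions. With independent random signs $\delta_j$, set
\[
\rad{\vec f}{p}=\Big(\E_\delta\Big\|\sum_j\delta_jf_j\Big\|_p^p\Big)^{1/p},
\qquad \dv\vec f=\sum_jD_jf_j .
\]
A field is \emph{odd} if $f_j(x^{(j)})=-f_j(x)$ for all $j$ and $x$. The gradient $\nabla f=(D_jf)_j$ is odd, and $\dv\nabla f=\Delta f$.

Let $L_{p,a}(X,n)$ be the best constant in
\[
\|\Delta^af\|_p\le L_{p,a}(X,n)\,\rad{\nabla f}{p},\qquad f:\Omega_n\to X .
\]
We say that $X$ satisfies the \emph{lower estimate in $L^p$} if $\sup_nL_{p,1/2}(X,n)<\infty$. It satisfies the \emph{upper estimate in $L^p$} if the Riesz vector $\vec R=(R_j)_j$ obeys $\rad{\vec Rf}{p}\le C\|f\|_p$ with $C$ independent of $n$.

\subsection{Main theorems and the quotient obstruction}

\begin{theorem}[Banach lattices]\label{thm:lattice}
Let $X$ be a Banach lattice and $1<p<\infty$.
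\begin{enumerate}[label=\textup{(\roman*)}]
\item $X$ satisfies the lower estimate in $L^p$ if and only if $X$ is UMD.
\item If $X$ has finite cotype, then for all $n\ge1$, $t>0$ and $f:\Omega_n\to X$,
\begin{equation}\label{eq:one-scale}
\|\Delta H_tf\|_p\le \frac{C_{p,X}}{\sqrt{\sinh t}}\,\rad{\nabla f}{p}.
\end{equation}
\item For $0<a<1/2$, one has $\sup_nL_{p,a}(X,n)<\infty$ if and only if $X$ has finite cotype.
\end{enumerate}
\end{theorem}

So for lattices the prediction of \cite{IV21} is correct below the exponent $1/2$, while at $1/2$ finite cotype must be replaced by UMD. We prove the estimates for all odd fields, which is the form considered in \cite[(3.4)]{IV21}.

It is standard that the upper estimate for $X^*$ implies the lower estimate for $X$. The converse is false even for scalars. It becomes true once quotients are taken into account.

\begin{theorem}[Duality]\label{thm:duality}
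Let $X$ be a Banach space and $1<p<\infty$. Every quotient of $\ell_p(X)$ satisfies the lower estimate in $L^p$ if and only if $X^*$ satisfies the upper estimate in $L^{p'}$.
\end{theorem}

\begin{theorem}[Failure beyond cotype $2$]\label{thm:failure}
Let $X$ be a Banach space which is not of cotype $2$. Then $\ell_2(X)$ has a quotient $Z$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $Z$ fails the lower estimate in $L^p$ for every $1<p<\infty$;
\item $Z$ is not isomorphic to a subspace of any Banach lattice of finite cotype.
\end{enumerate}
\end{theorem}

If $X$ is UMD, then so is $Z$. Part (ii) makes no reference to the cube. It holds because \eqref{eq:one-scale} is inherited by subspaces and is violated by $Z$.

\begin{corollary}[Hilbert spaces]\label{cor:hilbert}
Let $2\le p<\infty$. A Banach space $X$ is isomorphic to a Hilbert space if and only if every quotient of $\ell_2(X)$ satisfies both the upper and the lower estimate in $L^p$.
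\end{corollary}

Any condition on $X$ which asks that certain operators on $L^2$ extend boundedly to $L^2(X)$ is inherited by the quotients of $\ell_2(X)$. UMD and type $2$ are conditions of this kind. By the corollary, no such condition implies the two-sided Riesz estimate on the cube, unless it forces $X$ to be Hilbertian.

Our last result measures the failure. It is proved in Section~\ref{sec:sharp}.

\begin{theorem}[Sharp dependence on the dimension]\label{thm:sharp}
Let $2<q<\infty$. There is a quotient $Z_q$ of $\ell_q$ such that, for all $1<p<\infty$, $1/q<a<1$ and $n\ge1$,
\[
L_{p,a}(Z_q,n)\ge c_p\,n^{\frac{aq-1}{2q-2}} .
\]
If moreover $p\le q$, then every Banach space $X$ of cotype $q$ satisfies
$L_{p,a}(X,n)\le C\,n^{\frac{aq-1}{2q-2}}$ with $C$ independent of $n$. In particular,
\[
L_{p,1/2}(Z_q,n)\simeq n^{\frac{q-2}{4q-4}},\qquad 1<p\le q .
\]
\end{theorem}

\begin{remark}
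Take $1/q<a<1/2$ in Theorems~\ref{thm:lattice} and~\ref{thm:sharp}. It follows that $Z_q$ embeds into no Banach lattice of finite cotype. The usual obstruction to such an embedding is the failure of Pisier's property $(\alpha)$ \cite{Pi78}. It does not apply here: as a quotient of $\ell_q$, the space $Z_q$ is UMD and has type $2$, cotype $q$ and property $(\alpha)$.
\end{remark}

We do not obtain a description of all Banach spaces that satisfy the lower estimate.

\section{Preliminary results}

\subsection{Weak representation of the Riesz transforms}

Let $\rho=e^{-t}$, and let $\xi_1,\dots,\xi_n$ be independent signs of mean $\rho$. Then
\begin{equation}\label{eq:noise}
H_tg(x)=\E_\xi\, g(x\xi),\qquad
D_jH_tg(x)=\frac{\rho}{1-\rho^2}\,\E_\xi\big[(\xi_j-\rho)\,g(x\xi)\big],
\end{equation}
where $x\xi$ is the coordinatewise product. The second formula is \cite[Lemma 2.1]{IVHV20}. For $0<a<1$ we also have
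\begin{equation}\label{eq:fractional}
\Delta^{a-1}\dv\vec f=\frac1{\Gamma(1-a)}\int_0^\infty t^{-a}H_t\dv\vec f\,dt .
\end{equation}
Put $\Psi_t=H_t-H_{2t}$. For an $X$-valued field $\vec f$ and $g:\Omega_n\to X^*$,
\begin{equation}\label{eq:weak}
c_0\,\langle\Delta^{-1/2}\dv\vec f,g\rangle
=\int_0^\infty\sqrt t\,\langle H_t\dv\Psi_t\vec f,\Psi_tg\rangle\,\frac{dt}t .
\end{equation}
Here the bracket includes the expectation over the cube, and
\[
c_0=\int_0^\infty t^{-1/2}e^{-t}(e^{-t}-e^{-2t})^2\,dt>0 .
\]
Each of these identities is checked on Walsh characters.

\subsection{Banach lattices}\label{sec:lattices}

We use the following known facts.
\begin{enumerate}[label=(L\arabic*)]
\item A separable Banach lattice $X$ of finite cotype is order continuous. It can be represented as a Banach function space over a probability space $(\Sigma,\nu)$ in such a way that $X^*$ is a function space over $\Sigma$ and the duality is given by integration \cite[Theorem 1.b.14]{LT79}.

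\item Such a lattice is $q$-concave for some $q<\infty$. Hence $X^*$ is $r$-convex for $1\le r\le q'$, that is,
$\|(\sum|g_i|^r)^{1/r}\|_{X^*}\lesssim(\sum\|g_i\|_{X^*}^r)^{1/r}$. For $1\le p<\infty$ one has the Khintchine--Maurey inequality
\[
\Big(\E\Big\|\sum_i\delta_iv_i\Big\|_X^p\Big)^{1/p}\simeq\Big\|\Big(\sum_i|v_i|^2\Big)^{1/2}\Big\|_X .
\]
See \cite[Sections 1.d and 1.f]{LT79}. In particular, if $X$ is UMD, then the function spaces $X(\ell_2)$ and $X^*(\ell_2)$ are UMD.

\item If $V$ is a UMD function space and $1<s<\infty$, then finite $V$-valued martingales satisfy
$\|\max_{k\le N}|M_k|\|_{L^s(V)}\le C_{s,V}\|M_N\|_{L^s(V)}$.
This is due to Bourgain \cite{Bo84} and Rubio de Francia \cite{RdF86}; see \cite{VY19} for general filtrations.

\item Let $V$ be a UMD function space. For all $r>1$ close enough to $1$, the space $V^r$ with quasi-norm $\||v|^{1/r}\|_V^r$ is, after renorming, again a UMD function space \cite[Theorem 4]{RdF86}.
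\end{enumerate}

The next lemma follows from these facts by Rota's dilation argument, as in Stein \cite{St70}.

\begin{lemma}[Square and maximal functions]\label{lem:martingale}
Let $V$ be a UMD function space and $1<s<\infty$. There are $r>1$ and $C$, depending only on $V$ and $s$, with the following property. Let $t_k=2^k\lambda$, where $\lambda>0$ and $k$ runs over a finite interval of integers. Then for all $F:\Omega_n\to V$,
\begin{align}
\Big\|\Big(\sum_k|\Psi_{t_k}F|^2\Big)^{1/2}\Big\|_{L^s(V)}&\le C\|F\|_{L^s(V)},\label{eq:square}\\
\Big\|\max_k\big(H_{t_k}|F|^r\big)^{1/r}\Big\|_{L^s(V)}&\le C\|F\|_{L^s(V)}.\label{eq:maximal}
\end{align}
\end{lemma}

\begin{proof}
Let $(\mathsf x_t)_{t\ge0}$ be the stationary Markov chain with semigroup $H_t$. By reversibility,
\[
M_t\coloneqq\E\big[F(\mathsf x_0)\,\big|\,\mathsf x_u,\ u\ge t\big]=H_tF(\mathsf x_t),
\qquad \E[M_t\,|\,\mathsf x_0]=H_{2t}F(\mathsf x_0).
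\]
For any signs $\delta_k$ it follows that
\[
\sum_k\delta_k\Psi_{t_k}F(\mathsf x_0)=\E\Big[\sum_k\delta_k(M_{t_k/2}-M_{t_k})\,\Big|\,\mathsf x_0\Big].
\]
The sum on the right is a transform of the reverse martingale $M$. The UMD property and (L2) give \eqref{eq:square}.

Next choose $1<r<s$ as in (L4), and form $M$ from $|F|^r$ in place of $F$. Then
\[
\max_kH_{t_k}|F|^r(\mathsf x_0)\le\E\big[\max_kM_{t_k/2}\,\big|\,\mathsf x_0\big].
\]
An application of (L3) in $L^{s/r}(V^r)$ gives \eqref{eq:maximal}.
\end{proof}

\subsection{Necessity of UMD}

\begin{lemma}\label{lem:umd}
A Banach space which satisfies the lower estimate in $L^p$ for some $1<p<\infty$ is UMD.
\end{lemma}

\begin{proof}
Let $\varphi$ be an $X$-valued trigonometric polynomial. Put
\[
\eta=n^{-1/4},\qquad \Theta(x)=\eta\sum_jx_j,\qquad f=\varphi(\Theta).
\]
Then $f$ is a fixed finite combination of the real and imaginary parts of
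\[
\chi_k=e^{ik\Theta}=\prod_j(\cos k\eta+ix_j\sin k\eta).
\]
Let $n\to\infty$. Since $\E\chi_k=(\cos k\eta)^n\to0$ for $k\ne0$, the law of $\Theta$ modulo $2\pi$ tends to the uniform law on $\mathbb T$. If $B$ is binomial with parameters $n$ and $\sin^2k\eta$, Parseval's identity gives
\[
\Big\|\frac{\Delta^{1/2}\chi_k}{\eta\sqrt n}-|k|\chi_k\Big\|_2^2
=\E\Big(\sqrt{\frac B{n\eta^2}}-|k|\Big)^2
\le\E\Big|\frac B{n\eta^2}-k^2\Big|\longrightarrow0 .
\]
So $\Delta^{1/2}f/(\eta\sqrt n)$ converges in law to $\mathcal H\varphi'$, where $\mathcal H$ is the periodic Hilbert transform.

On the other hand, $D_j\chi_k=\chi_k(\sin^2k\eta+\frac i2x_j\sin2k\eta)$. Therefore
\[
\frac1{\eta\sqrt n}\sum_j\delta_jD_j\chi_k
=\chi_k\Big(\frac{i\sin2k\eta}{2\eta}\cdot\frac{\sum_j\delta_jx_j}{\sqrt n}
+\frac{\sin^2k\eta}\eta\cdot\frac{\sum_j\delta_j}{\sqrt n}\Big).
\]
For fixed $x$, both normalized sums have $L^p$ norm at most $\sqrt p$. Their coefficients tend to $ik$ and $0$. Hence
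\[
\limsup_n\frac{\rad{\nabla f}{p}}{\eta\sqrt n}\le\sqrt p\,\|\varphi'\|_{L^p(\mathbb T;X)} .
\]
The lower estimate and Fatou's lemma now give $\|\mathcal H\varphi'\|_{L^p(\mathbb T;X)}\lesssim\|\varphi'\|_{L^p(\mathbb T;X)}$. Thus $\mathcal H$ is bounded on $L^p(\mathbb T;X)$, and $X$ is UMD by Bourgain's theorem \cite{Bo83}.
\end{proof}

\section{One-sided gradient and bilinear estimates}

\subsection{Two-point inequality}

In \cite{DIPV26} the energy of an edge is symmetrized and then shared between its two endpoints. We give each edge to the endpoint where the function is larger in modulus, in the spirit of Talagrand's one-sided gradient \cite{Ta93}.

For $u:\Omega_n\to\R$, let $\theta_j(x)$ be $1$, $\frac12$ or $0$ according as $|u(x)|$ is larger than, equal to or smaller than $|u(x^{(j)})|$. Put
\[
D_j^+u=\theta_j\,D_ju .
\]
Since $|D_ju(x)|\le\max(|u(x)|,|u(x^{(j)})|)$, we have the two-point inequality
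\begin{equation}\label{eq:two-point}
|D_j^+u(x)|\le|u(x)| .
\end{equation}
Suppose that $h$ is odd in $x_j$. Then $hD_ju$ takes the same value at $x$ and $x^{(j)}$, while $\theta_j(x)+\theta_j(x^{(j)})=1$. Hence
\begin{equation}\label{eq:symmetrize}
\E[h\,D_ju]=2\,\E[h\,D_j^+u].
\end{equation}

For the full gradient, \eqref{eq:noise} and Bessel's inequality give a pointwise bound in terms of $(H_t|g|^2)^{1/2}$. For the one-sided gradient the exponent $2$ can be lowered to any $r>1$.

\begin{lemma}[Pointwise estimate]\label{lem:pointwise}
Let $1<r<\infty$, $t>0$ and $g:\Omega_n\to\R$. At every point of the cube,
\[
\Big(\sum_j|D_j^+(H_tg)|^2\Big)^{1/2}\le\frac{C_r}{\sqrt{\sinh t}}\,\big(H_t|g|^r\big)^{1/r}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and put
\[
b_j=D_j^+(H_tg)(x),\qquad A=\big(H_t|g|^r(x)\big)^{1/r},\qquad \kappa^2=(1-\rho^2)\sum_jb_j^2 .
\]
By \eqref{eq:two-point} we have $|b_j|\le|H_tg(x)|\le A$. Thus $W=\sum_jb_j(\xi_j-\rho)$ is a sum of independent centered variables bounded by $2A$, and its variance is $\kappa^2$. Bernstein's inequality gives $\|W\|_{r'}\le C_r(\kappa+A)$.

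Using $0\le\theta_j\le1$, then \eqref{eq:noise}, and then H\"older's inequality, we get
\[
\kappa^2\le(1-\rho^2)\sum_jb_j\,D_jH_tg(x)=\rho\,\E_\xi[W g(x\xi)]\le C_r\,\rho\,A(\kappa+A).
\]
It follows that $\kappa\le C_r'\sqrt\rho\,A$. It remains to note that $(1-\rho^2)/\rho=2\sinh t$.
\end{proof}

\subsection{Bilinear imbedding}

Let $X$ be a function space as in (L1). For an $X$-valued field write $|\vec f|=(\sum_j|f_j|^2)^{1/2}$, computed pointwise on $\Sigma$. By (L2),
\[
\big\||\vec f|\big\|_p\simeq\rad{\vec f}{p}.
\]

\begin{corollary}\label{cor:bilinear}
Let $\vec f$ be an odd $X$-valued field, $g:\Omega_n\to X^*$ and $1<r<\infty$. Then
\[
|\langle H_t\dv\vec f,g\rangle|\le\frac{C_r}{\sqrt{\sinh t}}\,\big\langle|\vec f|,(H_t|g|^r)^{1/r}\big\rangle .
\]
\end{corollary}

\begin{proof}
Evaluate $\vec f$ and $g$ at a point of $\Sigma$. For almost every point this gives an odd scalar field and a scalar function. For these, \eqref{eq:symmetrize} yields
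\[
\E[g\,H_t\dv\vec f]=\sum_j\E[f_j\,D_jH_tg]=2\sum_j\E[f_j\,D_j^+(H_tg)].
\]
Apply Cauchy--Schwarz in $j$ and Lemma~\ref{lem:pointwise}, and integrate over $\Sigma$.
\end{proof}

\begin{proposition}[Bilinear imbedding]\label{prop:imbedding}
Let $X$ be a UMD function space as in \textup{(L1)}, and let $1<p<\infty$. For every odd $X$-valued field $\vec f$ and every $g:\Omega_n\to X^*$,
\[
\int_0^\infty\sqrt t\,\big|\langle H_t\dv\Psi_t\vec f,\Psi_tg\rangle\big|\,\frac{dt}t
\le C_{p,X}\,\rad{\vec f}{p}\,\|g\|_{p'} .
\]
\end{proposition}

\begin{proof}
Let $r>1$ be given by Lemma~\ref{lem:martingale} for $V=X^*(\ell_2)$ and $s=p'$. Fix $\lambda\in[1,2)$ and a finite interval of integers $k$, and put $t_k=2^k\lambda$ and $g_k=\Psi_{t_k}g$.

The field $\Psi_t\vec f$ is odd, because $\Psi_t$ commutes with the coordinate flips. Corollary~\ref{cor:bilinear}, the inequality $t\le\sinh t$ and Cauchy--Schwarz in $k$ give
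\begin{multline*}
\sum_k\sqrt{t_k}\,\big|\langle H_{t_k}\dv\Psi_{t_k}\vec f,g_k\rangle\big|\\
\lesssim\Big\|\Big(\sum_{j,k}|\Psi_{t_k}f_j|^2\Big)^{1/2}\Big\|_{L^p(X)}
\Big\|\Big(\sum_k\big(H_{t_k}|g_k|^r\big)^{2/r}\Big)^{1/2}\Big\|_{L^{p'}(X^*)} .
\end{multline*}
By \eqref{eq:square} for $V=X(\ell_2)$, the first factor is $\lesssim\rad{\vec f}{p}$. For the second factor use \eqref{eq:maximal} with $V=X^*(\ell_2)$ and $F=(g_k)_k$, and then \eqref{eq:square} with $V=X^*$. This bounds it by
\[
C\Big\|\Big(\sum_k|g_k|^2\Big)^{1/2}\Big\|_{L^{p'}(X^*)}\lesssim\|g\|_{p'} .
\]
Now let the interval increase to $\Z$, and integrate over $[1,2)$ against $d\lambda/\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lattice}}

Any sequence of functions on cubes takes its values in a separable closed sublattice. So in proving the estimates we may assume that $X$ is separable, and represent it as in (L1).

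(i) If $X$ is UMD, then \eqref{eq:weak} and Proposition~\ref{prop:imbedding} give
\[
\|\Delta^{-1/2}\dv\vec f\|_p\lesssim\rad{\vec f}{p}
\]
for every odd field. Take $\vec f=\nabla f$. The converse is Lemma~\ref{lem:umd}.

(ii) By (L2) we can choose $1<r\le p'$ such that $X^*$ is $r$-convex. Since $H_t$ is a Markov operator,
\[
\big\|(H_t|g|^r)^{1/r}\big\|_{L^{p'}(X^*)}\lesssim\big\|(H_t\|g\|_{X^*}^r)^{1/r}\big\|_{L^{p'}}\le\|g\|_{p'} .
\]
Corollary~\ref{cor:bilinear} therefore gives $\|H_t\dv\vec f\|_p\lesssim(\sinh t)^{-1/2}\rad{\vec f}{p}$ for every odd field. This contains \eqref{eq:one-scale}.

(iii) If $X$ has finite cotype, insert the last estimate into \eqref{eq:fractional}. The integral converges because $a<1/2$. If $X$ does not have finite cotype, then by the Maurey--Pisier theorem every finite-dimensional space embeds into $X$ with distortion at most $2$. Hence $L_{p,a}(X,n)\ge\frac12L_{p,a}(Z_q,n)$. For $q>1/a$ this is unbounded by Theorem~\ref{thm:sharp}, whose proof does not use the present section. \qed

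\section{Quotient spaces}

\subsection{From arbitrary fields to gradients}

The next proposition replaces an arbitrary field by a gradient with values in a quotient space. Each coordinate of a small cube is sent to a random coordinate of a large cube, and divergence-free fields are factored out. The test function is the orbit of a vector under a representation of the cube, as in Talagrand's counterexample to Pisier's inequality \cite{Ta93}. The target is a space of coefficients of that representation, of the kind familiar from Herz's theory \cite{He71}.

\begin{proposition}\label{prop:quotient}
Let $X$ be a Banach space and $1<p<\infty$. Let $\vec y=(y_1,\dots,y_m)$ be any $X$-valued field on $\Omega_m$, and let $y:\Omega_m\to X$ satisfy $\Delta y=\dv\vec y$. Then there are quotients $Z_n$ of $\ell_p(X)$ and functions $F_n:\Omega_n\to Z_n$ such that, for every $\phi:\Z_{\ge0}\to\R$, the following hold.
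\begin{enumerate}[label=\textup{(\alph*)}]
\item The norms $\|\phi(\Delta)F_n(x)\|$ and $\|\sum_j\delta_jD_jF_n(x)\|$ do not depend on $x$.
\item $\lim_n\|\phi(\Delta)F_n\|_p=\|\phi(\Delta)y\|_p$.
\item $\limsup_n\rad{\nabla F_n}{p}\le\rad{\vec y}{p}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y=L^p(\Omega_m;X)$. The index $l$ will refer to $\Omega_m$, and the index $j$ to $\Omega_n$. Translation by $z\in\Omega_m$ is the isometry of $Y$ given by
\[
T_z=\prod_{l=1}^m(I-D_l+z_lD_l).
\]
Let $\mathbf i=(i_1,\dots,i_m)$ be uniformly distributed on $\{1,\dots,n\}^m$, and let $\mathcal Y$ be the $L^p$ space of $Y$-valued functions of $\mathbf i$. It is isometric to a finite $\ell_p$-sum of copies of $X$. The formula
\[
(\pi_xh)(\mathbf i)=T_{(x_{i_1},\dots,x_{i_m})}h(\mathbf i),\qquad x\in\Omega_n,
\]
defines an isometric representation of the group $\Omega_n$ on $\mathcal Y$. Put
\[
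\mathcal N=\{h\in\mathcal Y:\ \E_{\mathbf i}\,\pi_xh=0\text{ for all }x\in\Omega_n\},
\qquad Z_n=\mathcal Y/\mathcal N,\qquad F_n(x)=[\pi_xy].
\]
Here $y$ is regarded as a constant function of $\mathbf i$, and brackets denote classes modulo $\mathcal N$.

(a) The closed subspace $\mathcal N$ is invariant, so $\pi_x$ acts isometrically on $Z_n$. Let $\one=(1,\dots,1)$. Every Walsh multiplier $M$ commutes with translations, so $MF_n(x)=\pi_x(MF_n(\one))$. This proves (a).

Below, $o(1)$ denotes an element of $\mathcal Y$ whose norm tends to $0$ as $n\to\infty$, uniformly in $\delta$. A function of $\mathbf i$ is of this kind if it is bounded independently of $n$ and $\delta$, and vanishes whenever $i_1,\dots,i_m$ are distinct.

(b) Write $y=\sum_S\widehat y(S)w_S$. Then
\[
(\pi_xy)(\mathbf i)=\sum_S\Big(\prod_{l\in S}x_{i_l}\Big)\widehat y(S)w_S .
\]
The product in parentheses is a Walsh character in $x$ of degree at most $m$. Its degree is $|S|$ when the $i_l$ are distinct. Hence
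\[
\phi(\Delta)F_n(\one)=[\phi(\Delta)y+o(1)].
\]
The contraction $\E_{\mathbf i}:\mathcal Y\to Y$ vanishes on $\mathcal N$, so constant functions keep their norm in $Z_n$. This proves (b).

(c) At a given $\mathbf i$, the function $x\mapsto(\pi_xy)(\mathbf i)$ depends only on $x_{i_1},\dots,x_{i_m}$. If these indices are distinct, its derivative in the direction $i_l$ at the point $\one$ is $D_ly$. Hence
\begin{equation}\label{eq:gradient-lift}
\sum_j\delta_jD_jF_n(\one)=\Big[\sum_l\delta_{i_l}D_ly+o(1)\Big].
\end{equation}
Put $v_l=D_ly-y_l$. Since $D_l^2=D_l$, we have $\sum_lD_lv_l=\Delta y-\dv\vec y=0$. With $\bar\delta=\frac1n\sum_j\delta_j$, we claim that
\[
h(\mathbf i)=\sum_l(\delta_{i_l}-\bar\delta)v_l
\]
belongs to $\mathcal N$.

Indeed, fix $x$, and put $\bar x=\frac1n\sum_jx_j$ and $c=\frac1n\sum_j(\delta_j-\bar\delta)x_j$. The indices $i_1,\dots,i_m$ are independent, and $\delta_{i_l}-\bar\delta$ has mean zero. Therefore
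\[
\E_{\mathbf i}\big[(\delta_{i_l}-\bar\delta)\,T_{(x_{i_1},\dots,x_{i_m})}\big]
=c\,D_l\prod_{l'\ne l}(I-D_{l'}+\bar xD_{l'})=c\,BD_l .
\]
Here $Bw_S=\bar x^{|S|-1}w_S$ for $S\neq\varnothing$, with $0^0=1$, and $B$ vanishes on constants. The operator $B$ does not depend on $l$. So
\[
\E_{\mathbf i}\,\pi_xh=c\,B\sum_lD_lv_l=0,
\]
which proves the claim.

Subtracting $h$ in \eqref{eq:gradient-lift}, we obtain
\[
\sum_j\delta_jD_jF_n(\one)=\Big[\sum_l\delta_{i_l}y_l+\bar\delta\sum_lv_l+o(1)\Big].
\]
We have $\E|\bar\delta|^p\to0$. Moreover $\E_\delta\|\sum_l\delta_{i_l}y_l\|_Y^p$ is uniformly bounded, and it equals $\rad{\vec y}{p}^p$ whenever the $i_l$ are distinct. Together with (a), this proves (c).
\end{proof}

We shall use that the $\ell_p$-sum of a sequence of quotients of $\ell_p(X)$ is again a quotient of $\ell_p(X)$, and contains each summand isometrically.

\subsection{Proof of Theorem \ref{thm:duality}}

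Suppose that $X^*$ satisfies the upper estimate in $L^{p'}$. By Fubini's theorem so does $\ell_{p'}(X^*)$. If $Z$ is a quotient of $\ell_p(X)$, then $Z^*$ is a subspace of $\ell_{p'}(X^*)$ and inherits the estimate. For $f:\Omega_n\to Z$ and $g:\Omega_n\to Z^*$ we get
\[
\langle\Delta^{1/2}f,g\rangle=\E_\delta\Big\langle\sum_j\delta_jD_jf,\sum_j\delta_jR_jg\Big\rangle
\le C\,\rad{\nabla f}{p}\,\|g\|_{p'} .
\]
This is the lower estimate for $Z$.

Conversely, suppose that every quotient of $\ell_p(X)$ satisfies the lower estimate in $L^p$. Taking $\ell_p$-sums, we see that one constant $C$ works for all of them. Given a field $\vec y$, apply Proposition~\ref{prop:quotient} with $y=\Delta^{-1}\dv\vec y$ and $\phi(d)=\sqrt d$. It follows that
\[
\|\Delta^{-1/2}\dv\vec y\|_p\le C\,\rad{\vec y}{p}
\]
for all $X$-valued fields, odd or not.

The space $X$ is itself a quotient of $\ell_p(X)$. By Lemma~\ref{lem:umd} it is UMD, hence $K$-convex. Let $K$ bound the Rademacher projections on $L^p(X)$. For an $X$-valued function $G(x,\delta)$ put $y_j=\E_\delta[\delta_jG]$. Then for $g:\Omega_n\to X^*$,
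\[
\E_\delta\Big\langle G,\sum_j\delta_jR_jg\Big\rangle=\langle\Delta^{-1/2}\dv\vec y,g\rangle
\le CK\,\|G\|_{L^p(\Omega_n\times\Omega_n;X)}\|g\|_{p'} .
\]
Taking the supremum over $G$ gives the upper estimate for $X^*$. \qed

\subsection{Proofs of Theorem \ref{thm:failure} and Corollary \ref{cor:hilbert}}

Both proofs use the syndrome map of the Hamming code. Let $m=2^k$, and index the coordinates of $\Omega_m$ by the elements $u\in\mathbb F_2^k$. The sum
\[
\sigma(x)=\sum_{u:\,x_u=-1}u
\]
is uniformly distributed on $\mathbb F_2^k$, and $\sigma(x^{(u)})=\sigma(x)+u$. Given $v:\mathbb F_2^k\to X$ with $\sum_uv(u)=0$, put
\[
y(x)=v(\sigma(x)),\qquad y_u(x)=-v(\sigma(x)+u).
\]
Then $D_uy=D_uy_u=\frac12(y+y_u)$ and $\sum_uy_u=0$. Consequently
\begin{equation}\label{eq:code}
\dv\vec y=\Delta y=\frac m2\,y,\qquad
\rad{\vec y}{p}=\Big\|\sum_u\delta_uv(u)\Big\|_p,\qquad
\|y\|_p^p=\frac1m\sum_u\|v(u)\|^p .
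\end{equation}
Any vectors $v_1,\dots,v_N$ give such a function $v$ with $m<4N$: list the vectors $\pm v_i$ and add zeros. The $L^p$ norm of the resulting Rademacher sum lies between $\|\sum_i\delta_iv_i\|_p$ and twice that number.

\begin{proof}[Proof of Theorem \ref{thm:failure}]
Let $K\ge1$ be an integer. Since $X$ is not of cotype $2$, we can choose $v\ne0$ with
\[
\Big(\sum_u\|v(u)\|^2\Big)^{1/2}\ge10K\Big\|\sum_u\delta_uv(u)\Big\|_2 .
\]
For $t=2/m$, \eqref{eq:code} gives
\[
\|\Delta^{1/2}y\|_2\ge\sqrt t\,\|\Delta H_ty\|_2=\frac1e\sqrt{\frac m2}\,\|y\|_2\ge2K\,\rad{\vec y}{2}.
\]
Apply Proposition~\ref{prop:quotient} with the exponent $2$ and $n$ large. We obtain a quotient $Z^{(K)}$ of $\ell_2(X)$ and a nonconstant $F:\Omega_n\to Z^{(K)}$ such that
\[
\min\big(\|\Delta^{1/2}F\|_2,\ \sqrt t\,\|\Delta H_tF\|_2\big)\ge K\,\rad{\nabla F}{2}.
\]
By part (a) of the proposition and Kahane's inequality, the same inequality holds in every $L^p$, with $c_pK$ in place of $K$.

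Let $Z$ be the $\ell_2$-sum of the spaces $Z^{(K)}$. It fails the lower estimate in every $L^p$, and it also fails \eqref{eq:one-scale}. By Theorem~\ref{thm:lattice}(ii), it is not isomorphic to a subspace of a Banach lattice of finite cotype.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hilbert}]
If $X$ is isomorphic to a Hilbert space, so is every quotient of $\ell_2(X)$. Finite-dimensional Hilbert spaces embed isometrically into $L^p$. Both estimates therefore follow from the scalar ones by Fubini's theorem.

Conversely, the lower estimate in all quotients forces $X$ to have cotype $2$, by Theorem~\ref{thm:failure}. Since $y_u=2D_uy-y$, the upper estimate for $X$ and \eqref{eq:code} give
\[
\Big\|\sum_u\delta_uv(u)\Big\|_p\le2\,\rad{\nabla y}{p}+\sqrt{pm}\,\|y\|_p\lesssim\sqrt m\,\max_u\|v(u)\| .
\]
Thus $\|\sum_{i\le N}\delta_iv_i\|_p\lesssim\sqrt N\max_i\|v_i\|$ for all finite sequences.

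This implies type $2$ by a standard argument. Given nonzero $v_1,\dots,v_N$ with $\sum_i\|v_i\|^2=1$, put $k_i=\lceil N\|v_i\|^2\rceil$ and replace $v_i$ by $k_i$ copies of $v_i/\sqrt{k_i}$. This produces at most $2N$ vectors of norm at most $N^{-1/2}$. Their Rademacher sum is $\sum_i\zeta_iv_i$, where the $\zeta_i$ are independent and symmetric, and $\E|\zeta_i|\ge1/\sqrt3$. By Jensen's inequality and the contraction principle,
\[
\Big\|\sum_i\delta_iv_i\Big\|_p\le\sqrt3\,\Big\|\sum_i\zeta_iv_i\Big\|_p\lesssim1 .
\]
So $X$ has type $2$ and cotype $2$. By Kwapie\'n's theorem \cite{Kw72}, it is isomorphic to a Hilbert space.
\end{proof}

\section{Sharpness of the dependence on the dimension}\label{sec:sharp}

To prove Theorem~\ref{thm:sharp} we need a quantitative form of the preceding construction. We take as input Lamberton's function, the indicator of a vertex, and arrange the coordinates of the large cube in blocks.

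Fix $2<q<\infty$ and integers $m,k\ge1$. Write the points of $\Omega_{mk}$ as $x=(x_1,\dots,x_m)$ with $x_l\in\Omega_k$. Let $A=\{1,\dots,k\}\times\{-1,1\}$, where each point has mass $1/k$. For $z\in\Omega_k$ let $e(z)$ be the indicator of the set $\{(i,z_i):1\le i\le k\}$. This set has measure $1$, and $e(z)+e(-z)=1$. On $A^m$ define
\[
\mathbf e(x)=e(x_1)\otimes\dots\otimes e(x_m).
\]
Let $Z_{m,k}$ be the quotient of $L^q(A^m)$ by the subspace of functions orthogonal to all the $\mathbf e(x)$. Let $F(x)\in Z_{m,k}$ be the class of $\mathbf e(x)$.

\begin{lemma}\label{lem:example}
For $0<a<1$ and $1<p<\infty$,
\[
\|\Delta^aF\|_p\ge\frac{m^a}2,\qquad
\rad{\nabla F}{p}\le\frac12\sqrt{\frac{pm}k}+\frac32\,m^{1/q}.
\]
\end{lemma}

\begin{proof}
Fix $x$. Integration against $\mathbf e(x)$ defines a functional of norm at most $1$ on $Z_{m,k}$. Its value on $F(x')$ is
\[
\prod_{l=1}^m\frac12\Big(1+\frac1k\sum_{i=1}^kx_{l,i}x'_{l,i}\Big).
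\]
Consider this as a function of $x'$. Its homogeneous part of degree $d$ takes the value $2^{-m}\binom md$ at $x'=x$. Since $d^a\ge d\,m^{a-1}$ for $0\le d\le m$,
\[
\|\Delta^aF(x)\|\ge\sum_{d=0}^m2^{-m}\binom md\,d^a\ge\frac{m^a}2 .
\]

For the gradient, first consider one block. The value of $\sum_i\delta_iD_ie(z)$ at the point $(i,\varepsilon)\in A$ is $\frac12\delta_i\varepsilon z_i$. As functions on $A$ we have $\varepsilon z_i=1-2e(-z)$. With $\bar\delta=\frac1k\sum_i\delta_i$, it follows that
\[
\tfrac12\delta_i\varepsilon z_i
=\tfrac12(\delta_i-\bar\delta)+\tfrac12\bar\delta\,e(z)+\big(\tfrac12\bar\delta-\delta_i\big)e(-z).
\]
The first term on the right is orthogonal to every $e(z')$. So any tensor product containing it as a factor vanishes in $Z_{m,k}$.

Now sum over the blocks. The vector $\sum_{l,i}\delta_{l,i}D_{l,i}F(x)$ is the class of
\[
\frac12\Big(\sum_l\bar\delta_l\Big)\mathbf e(x)+\sum_lu_l,
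\qquad\text{where}\quad |u_l|\le\frac32\,\mathbf e(x_1,\dots,-x_l,\dots,x_m).
\]
The functions $u_l$ have pairwise disjoint supports, so $\|\sum_lu_l\|_{L^q}\le\frac32m^{1/q}$. Finally, $\sum_l\bar\delta_l$ is a sum of $mk$ independent signs divided by $k$. Its $L^p$ norm is at most $\sqrt{pm/k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $Z_q$ be the $\ell_q$-sum of all the spaces $Z_{m,k}$. It is a quotient of $\ell_q$. Its dual has type $q'$, so $Z_q$ has cotype $q$. Given $n$, choose
\[
m=\big\lfloor n^{q/(2q-2)}\big\rfloor,\qquad k=\lfloor n/m\rfloor .
\]
Then $mk\le n$ and $m/k\le2m^2/n\le2m^{2/q}$. Regard $F$ as a function on $\Omega_n$. Lemma~\ref{lem:example} gives
\[
L_{p,a}(Z_q,n)\ge\frac{m^{a-1/q}}{\sqrt{2p}+3}\ge c_p\,n^{\frac{aq-1}{2q-2}} .
\]

For the upper bound let $X$ have cotype $q$, and let $1<p\le q$. Under these assumptions it is known that
\[
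\|\Delta H_tf\|_p\le C\,\frac{e^{-t}}{(1-e^{-2t})^{1-1/q}}\,\rad{\nabla f}{p}
\lesssim t^{1/q-1}\,\rad{\nabla f}{p},\qquad t>0,
\]
with constants independent of $n$. This follows from \eqref{eq:noise} and \cite[Theorem 4.1]{IVHV20}; see the proof of \cite[Theorem 4.1]{IV21}. On the other hand,
\[
\Delta f=\E_\delta\Big[\Big(\sum_j\delta_j\Big)\sum_j\delta_jD_jf\Big],
\]
so H\"older's inequality gives $\|\Delta H_tf\|_p\le\|\Delta f\|_p\le\sqrt{p'n}\,\rad{\nabla f}{p}$.

The two bounds have the same order at $t_0=n^{-q/(2q-2)}$. Since $1/q<a<1$, formula \eqref{eq:fractional} yields
\[
L_{p,a}(X,n)\lesssim\sqrt n\int_0^{t_0}t^{-a}\,dt+\int_{t_0}^\infty t^{1/q-1-a}\,dt
\simeq t_0^{1/q-a}=n^{\frac{aq-1}{2q-2}} .\qedhere
\]
\end{proof}

\begin{thebibliography}{IVHV20}

\bibitem[BELP08]{BELP08}
L.~Ben Efraim and F.~Lust-Piquard.
Poincar\'e type inequalities on the discrete cube and in the CAR algebra.
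\emph{Probab. Theory Related Fields} 141 (2008), 569--602.

\bibitem[Bo83]{Bo83}
J.~Bourgain.
Some remarks on Banach spaces in which martingale difference sequences are unconditional.
\emph{Ark. Mat.} 21 (1983), 163--168.

\bibitem[Bo84]{Bo84}
J.~Bourgain.
Extension of a result of Benedek, Calder\'on and Panzone.
\emph{Ark. Mat.} 22 (1984), 91--95.

\bibitem[DE26]{DE26}
F.~D'Emilio.
Predictable subordination, sharp martingale inequalities and applications.
arXiv:2609.12238, 2026.

\bibitem[DIPV26]{DIPV26}
K.~Domelevo, P.~Ivanisvili, S.~Petermichl and A.~Volberg.
Dimension-free bounds for Riesz transforms on the Hamming cube via a Bellman function.
arXiv:2606.20289, 2026.

\bibitem[He71]{He71}
C.~Herz.
The theory of $p$-spaces with an application to convolution operators.
\emph{Trans. Amer. Math. Soc.} 154 (1971), 69--82.

\bibitem[HN13]{HN13}
T.~Hyt\"onen and A.~Naor.
Pisier's inequality revisited.
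\emph{Studia Math.} 215 (2013), 221--235.

\bibitem[HNVW]{HNVW}
T.~Hyt\"onen, J.~van Neerven, M.~Veraar and L.~Weis.
\emph{Analysis in Banach Spaces}, Volumes I and II.
Springer, 2016 and 2017.

\bibitem[IV21]{IV21}
P.~Ivanisvili and A.~Volberg.
Banach space valued Pisier and Riesz type inequalities on discrete cube.
arXiv:2105.14563, 2021.

\bibitem[IVHV20]{IVHV20}
P.~Ivanisvili, R.~van Handel and A.~Volberg.
Rademacher type and Enflo type coincide.
\emph{Ann. of Math.} 192 (2020), 665--678.

\bibitem[JLZZ26]{JLZZ26}
Y.~Jiao, S.~Luo, D.~Zanin and D.~Zhou.
Sharp fractional Riesz estimates on the hypercube.
arXiv:2609.09040, 2026.

\bibitem[JMP18]{JMP18}
M.~Junge, T.~Mei and J.~Parcet.
Noncommutative Riesz transforms---dimension free bounds and Fourier multipliers.
\emph{J. Eur. Math. Soc.} 20 (2018), 529--595.

\bibitem[Kw72]{Kw72}
S.~Kwapie\'n.
Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients.
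\emph{Studia Math.} 44 (1972), 583--595.

\bibitem[LP98]{LP98}
F.~Lust-Piquard.
Riesz transforms associated with the number operator on the Walsh system and the fermions.
\emph{J. Funct. Anal.} 155 (1998), 263--285.

\bibitem[LP04]{LP04}
F.~Lust-Piquard.
Dimension free estimates for discrete Riesz transforms on products of abelian groups.
\emph{Adv. Math.} 185 (2004), 289--327.

\bibitem[LT79]{LT79}
J.~Lindenstrauss and L.~Tzafriri.
\emph{Classical Banach Spaces II: Function Spaces}.
Springer, 1979.

\bibitem[Na16]{Na16}
A.~Naor.
Discrete Riesz transforms and sharp metric $X_p$ inequalities.
\emph{Ann. of Math.} 184 (2016), 991--1016.

\bibitem[Pi78]{Pi78}
G.~Pisier.
Some results on Banach spaces without local unconditional structure.
\emph{Compositio Math.} 37 (1978), 3--19.

\bibitem[Pi88]{Pi88}
G.~Pisier.
Riesz transforms: a simpler analytic proof of P.-A.~Meyer's inequality.
In \emph{S\'eminaire de Probabilit\'es XXII}, Lecture Notes in Math. 1321, Springer, 1988, 485--501.

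\bibitem[RdF86]{RdF86}
J.~L.~Rubio de Francia.
Martingale and integral transforms of Banach space valued functions.
In \emph{Probability and Banach Spaces}, Lecture Notes in Math. 1221, Springer, 1986, 195--222.

\bibitem[St70]{St70}
E.~M.~Stein.
\emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}.
Princeton University Press, 1970.

\bibitem[Ta93]{Ta93}
M.~Talagrand.
Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem.
\emph{Geom. Funct. Anal.} 3 (1993), 295--314.

\bibitem[VY19]{VY19}
M.~Veraar and I.~Yaroslavtsev.
Pointwise properties of martingales with values in Banach function spaces.
In \emph{High Dimensional Probability VIII}, Birkh\"auser, 2019.

\bibitem[XZ26]{XZ26}
Z.~Xu and H.~Zhang.
The endpoint fractional Riesz estimate on the Hamming cube.
arXiv:2609.03993, 2026.

\end{thebibliography}

\end{document}
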